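# Factorizing under Uncertainty: A Tight Square-Root Barrier for Saturated Conditional Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Link (2013) showed that implication of saturated conditional independence statements stays decidable in almost linear time when data are missing, and proposed the implied statements as a source of factorizations. We determine how good a factorization can be found efficiently under his semantics. Fix $k\ge1$, and suppose that statements over $n$ variables admit a junction tree of width $k$. Then a junction tree of width at most $4\sqrt{kn}$ can be computed in polynomial time, while attaining width $c\sqrt{kn}$ is NP-hard for an absolute constant $c>0$. Without missing data, width $O(k\log n)$ is attainable. The lower bound persists for explicitly listed distributions over domains of polynomial size with only two missing values per event, even if a small constant error in total variation is allowed. For $k=1$, two is the threshold: with one missing value per event, logarithmic width is attainable.

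## 1 Introduction

**Background.** A junction tree decomposes a distribution into marginals on small sets of variables. Each of its edges asserts a saturated conditional independence (SCI) statement. For complete data, these statements obey the semigraphoid axioms, which are complete for them (Geiger and Pearl 1993), and the search for thin junction trees is well studied. Optimal trees can be found in polynomial time (Chow and Liu 1968). Maximizing the likelihood at width two is NP-hard (Srebro 2003), but junction trees of fixed width can be learned under connectivity assumptions (Narasimhan and Bilmes 2004; Chechetka and Guestrin 2007).

Link (2013) extended SCI statements to missing data by requiring independence only when no value in the condition is missing. The weak contraction rule then fails. Nevertheless, implication has a finite axiomatization, can be decided in almost linear time, and coincides with that of Lien's (1982) multivalued dependencies. Koehler and Link (2014) also allow some variables to be declared complete.

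**Motivation.** Link presents implied statements as opportunities to factorize a distribution, and leaves open how to use them for learning. His algorithm can verify a proposed junction tree. We ask how far it can be improved to an algorithm that finds one.

The closest earlier results concern exact problems on hypergraphs. It is NP-hard to decide whether some graph of treewidth three makes every hyperedge connected (Gottlob and Greco 2013). Sandwich problems for interval and acyclic hypergraphs are NP-complete (Golumbic and Wassermann 1998; Gottlob, Miklós, and Schwentick 2009). These results leave room for efficient algorithms whose output is only slightly too wide. Suzuki (2018) adapts the Chow–Liu algorithm to missing values, but optimizes pairwise scores and does not require Link's statements to hold.

**Contributions.** Let $k\ge1$ be fixed, and consider inputs over $n$ variables that admit a junction tree of width $k$.

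Our main contribution is a lower bound. It is NP-hard to distinguish such inputs from those that need width more than $c\sqrt{kn}$. This holds when the input is a set of SCI statements. It also holds for an explicitly listed distribution with polynomial-size domains and two missing values per event, even if the distribution may be changed by a small constant in total variation.

As a second contribution we match the bound with a polynomial-time algorithm that attains width $4\sqrt{kn}$. As a third, we determine the benefit of revealing data. If only $n^\alpha$ variables can be missing, for a fixed rational $0<\alpha\le1/2$, then the best efficiently attainable width is $\Theta(n^\alpha)$, unless P = NP. As a fourth, we show for $k=1$ that two missing values per event are necessary for the lower bound, since one permits width $O(\log n)$.

Several tools are borrowed. The two-event models are Link's, and combining them over disjoint values is a classical database technique (Beeri, Fagin, and Howard 1977). The logarithmic upper bound adapts nested dissection (Bodlaender et al. 1995). Forcing an edge of a chordal graph through many common neighbors is folklore.

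**Organization.** Section 2 gives definitions, and Section 3 describes the inputs combinatorially. Section 4 proves the upper bounds. Section 5 establishes a gap problem for forests, from which Section 6 derives the lower bounds. Section 7 treats one missing value per event. Section 8 concludes.

## 2 Junction Trees under Uncertainty

Let $V$ be a set of $n\ge2$ random variables, with finite domains that contain the *marker* $\mu$ for a missing value. Juxtaposition denotes union. An *event* of $X\subseteq V$ assigns a value to each variable of $X$. It is *certain* if no value is $\mu$. We write $\mathbf e(X)$ for the restriction of an event $\mathbf e$ to $X$.

An SCI statement is an expression $I(Y,Z\mid X)$, where $X,Y,Z$ are disjoint and $XYZ=V$. A probability model $P$ *satisfies* it if $Y$ and $Z$ are independent under $P(\cdot\mid\mathbf x)$ for every certain event $\mathbf x$ of $X$ with $P(\mathbf x)>0$. Within $Y$ and $Z$ the marker counts as an ordinary value. Link's sound and complete system $\mathfrak U$ consists of the axiom $I(V-X,\emptyset\mid X)$, symmetry, and the algebra and weak union rules

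$$\frac{I(YY',ZZ'\mid X)\quad I(YZ,Y'Z'\mid X)}{I(YY'Z,Z'\mid X)},\qquad \frac{I(Y,ZW\mid X)}{I(Y,Z\mid XW)}.$$

A *theory* is a set $\mathcal I$ of SCI statements closed under $\mathfrak U$. For every $X$, it has an *independence basis* $\mathit{IDepB}(X)$. This is a partition of $V-X$ into *blocks* with two properties.

- **(B1)** $I(Y,Z\mid X)\in\mathcal I$ if and only if $Y$ is a union of blocks of $\mathit{IDepB}(X)$.
- **(B2)** If $X\subseteq X'$, every block of $\mathit{IDepB}(X')$ lies in a block of $\mathit{IDepB}(X)$.

The first is Theorem 2 of Link (2013). The second follows from weak union and symmetry.

**Inputs.** We consider two kinds of input. Each has a theory and a set $U$ of *incomplete* variables.

A *table* lists the events of positive probability of a model $P$, with their rational probabilities. Its theory consists of the statements that $P$ satisfies, and $U$ is the set of variables that carry a marker in some listed event.

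A *specification* is a set $\Sigma$ of SCI statements together with a set $U\subseteq V$. Its theory consists of the statements satisfied by all models of $\Sigma$ in which markers occur only in $U$. The case $U=V$ is Link's implication *under uncertainty*, and $U=\emptyset$ is implication *under certainty*.

**Maps and width.** A graph $G$ on $V$ *separates* $I(Y,Z\mid X)$ if no edge joins $Y$ and $Z$. It is a *map* of a theory if every statement it separates belongs to the theory. By (B1), this means that for every $X$, each block of $\mathit{IDepB}(X)$ lies in one component of $G-X$. Adding edges to a map yields a map.

A *junction tree* is a tree whose nodes carry subsets of $V$, called bags, such that the bags containing any given variable form a nonempty subtree. Its width is the largest bag size minus one. Its *graph* joins variables that share a bag, and is chordal. The treewidth of $G$ is the least width of a junction tree whose graph contains $G$. The *width* of a theory, input, or model is the least treewidth of a map.

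Each edge of a junction tree has an *edge statement* $I(Y,Z\mid X)$. Here $X$ is the intersection of its two bags, and $Y$ and $Z$ are the remaining variables on its two sides.

**Lemma 1** *The graph $G$ of a junction tree is a map of $\mathcal I$ if and only if all edge statements belong to $\mathcal I$.*

**Proof** The graph separates every edge statement, which gives necessity. For sufficiency, let $y$ and $z$ lie in different components of $G-X'$. Take a tree path from a bag containing $y$ to a bag containing $z$. If every intersection of consecutive bags had a variable outside $X'$, these variables would connect $y$ to $z$ in $G-X'$. Hence some edge statement has its condition inside $X'$, and has $y$ and $z$ on opposite sides. By (B1) and (B2), $y$ and $z$ lie in different blocks of $\mathit{IDepB}(X')$. ∎

If $P$ satisfies all edge statements, then removing leaves one at a time gives

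$$P(\mathbf e)\prod_{\text{edges}}P(\mathbf e(X))=\prod_{\text{bags }B}P(\mathbf e(B))$$

for every event $\mathbf e$ that is certain on all the intersections $X$. Width therefore measures the size of the factors that the statements provide.

We use the following standard separator lemma (Robertson and Seymour 1986).

**Lemma 2** *Let $G$ have treewidth at most $t$, let $W$ be a set of vertices, and let $r\ge2$ be an integer. There is a set $S$ of at most $(r-1)(t+1)$ vertices such that every component of $G-S$ contains at most $|W|/r$ elements of $W$.*

**Proof** Root a junction tree of width at most $t$ for $G$. While more than $|W|/r$ elements of $W$ are undeleted, choose a lowest node whose subtree contains more than $|W|/r$ of them. Add its bag to $S$, and delete all vertices that occur in its subtree. There are fewer than $r$ rounds. A component of $G-S$ is either never deleted, or is deleted in one round and lies below a single child of the chosen node. In both cases the bound holds. ∎

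## 3 Combinatorial Characterization

**Constraints.** A *constraint* is a pair $(B,N)$ of disjoint subsets of $V$ with $B\ne\emptyset$. A graph $G$ *meets* it if $B$ lies in one component of the induced subgraph $G[BN]$. A statement $I(Y,Z\mid X)$ *cuts* it if $X\cap BN=\emptyset$ and $B$ intersects both $Y$ and $Z$.

For a list $\mathcal C$ of constraints, the statements that cut none of them form a theory $\mathcal I(\mathcal C)$. Its blocks at $X$ are the components of the hypergraph on $V-X$ whose hyperedges are the sets $B$ with $(B,N)\in\mathcal C$ and $X\cap BN=\emptyset$.

A graph is a map of $\mathcal I(\mathcal C)$ exactly when it meets every constraint. Indeed, a separated statement cannot cut a constraint that is met. A constraint that is not met is cut by a separated statement with condition $V-BN$.

**Lemma 3** *From a table $P$ one can compute in polynomial time a list $\mathcal C$ such that $\mathcal I(\mathcal C)$ is the theory of $P$. For each $(B,N)\in\mathcal C$, some listed event has markers on all of $N$.*

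**Proof** Call the blocks of $\mathit{IDepB}(\emptyset)$ the *factors* of a distribution. They can be computed by adding the variables one at a time. A new factor that avoids the added variable is a union of mutually independent old factors, and so is a single old factor. Hence we keep the old factors that remain independent of all other present variables, and merge the rest with the added variable. Each independence check takes polynomial time.

For every ordered pair $\mathbf e,\mathbf e'$ of listed events, let $A$ be the set of variables on which they share a value other than $\mu$. For each factor $B$ of the distribution $P(\cdot\mid\mathbf e(A))$ on $V-A$, put $(B,N)$ into $\mathcal C$, where $N=\{v\notin B\mid\mathbf e(v)=\mu\}$. Note that $A\cap BN=\emptyset$.

Suppose $P$ satisfies a statement $I(Y,Z\mid X)$ that cuts this constraint. Put $X'=V-BN$, so that $XA\subseteq X'$ and $\mathbf e(X')$ is certain. By weak union, $B\cap Y$ and $B\cap Z$ are independent given $\mathbf e(X')$. Since $B$ is a factor, it has the same distribution given $\mathbf e(X')$ as given $\mathbf e(A)$. Thus the factor $B$ splits, a contradiction.

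Conversely, suppose $I(Y,Z\mid X)$ cuts no constraint. Fix a certain event $\mathbf x$ of $X$. We show that the matrix $(P(\mathbf y,\mathbf z,\mathbf x))_{\mathbf y,\mathbf z}$ has rank at most one. A nonzero $2\times2$ minor would have two listed events $\mathbf e,\mathbf e'$ on one of its diagonals. Their set $A$ contains $X$, so each of their factors lies in $Y$ or in $Z$. Hence $Y-A$ and $Z-A$ are independent given $\mathbf e(A)$. All four events of the minor extend $\mathbf e(A)$, so the minor vanishes. ∎

**What remains of contraction.** For specifications, the first part of the next lemma is a known variant of Beeri's (1980) algorithm; see Hartmann and Link (2012) and Koehler and Link (2014). We include a proof.

**Lemma 4** *For tables and specifications, $\mathit{IDepB}(X)$ can be computed in polynomial time. If $U\subseteq X$, each of its blocks induces a connected subgraph of every map.*

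**Proof** We first establish a restricted form of contraction.

$(*)$ *Let a model with markers only in $U$ satisfy $I(W,V-XW\mid X)$ and $I(S,T\mid R)$, where $R\cap W=\emptyset$ and $R\cap U\subseteq X$. Then $W\cap S$, $W\cap T$ and $V-XW$ are mutually independent given any certain event $\mathbf x$ of $X$ of positive probability.*

Extend $\mathbf x$ to an event of $XR$ of positive probability. The extension is certain, so by weak union it makes $W\cap S$ and $W\cap T$ independent. By the first statement, $W$ has the same distribution given $\mathbf x$ alone and is independent of $V-XW$. This proves $(*)$.

Let $U\subseteq X$, and suppose a map has no edge between two nonempty sets $S,T$ that partition a block $W$. Then $I(S,T\mid V-W)$ belongs to the theory, and $(*)$ splits $W$. This is impossible.

For tables, Lemma 3 yields the bases. For specifications, start with the single part $V-X$. Split a part $W$ into $W\cap S$ and $W\cap T$ whenever both are nonempty for some $I(S,T\mid R)\in\Sigma$ with $R\cap W=\emptyset$ and $R\cap U\subseteq X$. By $(*)$, every part is a union of blocks.

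For a final part $W$, take two equally likely events. They are all $0$ and all $1$ on $W$, respectively, both $\mu$ on $U-XW$, and both $0$ elsewhere. This model satisfies each $I(S,T\mid R)\in\Sigma$. If $R$ intersects $U-XW$, the condition is never certain. If $R$ intersects $W$, the condition determines the event. Otherwise $W\subseteq S$ or $W\subseteq T$, so one side is constant. The model violates every statement with condition $X$ that divides $W$. Hence $W$ is a block. ∎

For example, let a source $h$ be read by sensors $x,y,z$, and let

$$\Sigma=\{I(x,yz\mid h),\ I(y,xz\mid h),\ I(yz,h\mid x)\}.$$

The star centered at $h$ is a map. Under uncertainty $\mathit{IDepB}(x)=\{yz,h\}$. The block $yz$ is disconnected in the star, and the variable that separates its members lies in another block. Under certainty, contraction would split $yz$. This difference accounts for the two bounds of the next section.

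## 4 Upper Bounds

**Theorem 5** *Fix $k\ge1$. Given a table or specification of width at most $k$, one can compute in polynomial time a junction tree whose graph is a map and whose bags have size at most*

$$\min\Big\{\sqrt{8(k+1)n},\ \ |U|+(k+1)(1+\log_2n)\Big\}.$$

**Proof** Let $G$ be a map of treewidth at most $k$. It is used only in the analysis. We run two procedures and return the better result.

*First procedure.* Put $\theta=\sqrt{2(k+1)n}$ and start with $X=\emptyset$. While $\mathit{IDepB}(X)$ has a block $W$ with $|W|>\theta$, search for a set $S\subseteq V$ of size at most $k+1$ such that each block of $\mathit{IDepB}(XS)$ contains at most $|W|/2$ elements of $W$. Then replace $X$ by $XS$. Such a set exists by Lemma 2, since these blocks lie in components of $G-S$.

Give each block $W$ with $|W|>\theta$ the potential $2|W|/\theta-1$, and give other blocks potential zero. By (B2), a round replaces each block by disjoint subsets, which does not increase its contribution. The contribution of the chosen block drops by at least one. This is immediate if it leaves no large subset or at least two. If it leaves exactly one, the drop is at least $|W|/\theta>1$.

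There are therefore at most $2n/\theta$ rounds, and finally $|X|\le\theta$. Return the star with central bag $X$ and a leaf $XW$ for each block $W$. Its bags have size at most $2\theta$, and Lemma 1 applies.

*Second procedure.* Start with the root bag $U$, and process $(U,W)$ for each $W\in\mathit{IDepB}(U)$. To process $(X,W)$, search for $S\subseteq W$ of size at most $k+1$ such that every block $W'\subseteq W$ of $\mathit{IDepB}(XS)$ has size at most $|W|/2$. Attach the bag $XS$ below the bag $X$, and process each $(XS,W')$.

By Lemma 4, each such $W'$ is connected in $G$, so it lies in a component of $G[W]-S$. Hence Lemma 2, applied to $G[W]$, shows that $S$ exists. The recursion has at most $1+\log_2n$ levels, with at most $n$ calls per level. A variable occurs exactly in the bag that introduces it and in all bags below. The edge above the call $(X,W)$ has the statement $I(W,V-XW\mid X)$, so Lemma 1 applies again. ∎

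The first bound is at most $4\sqrt{kn}$. The second procedure needs only that the bases are computable, and that the blocks at all $X\supseteq U$ are connected in one graph of treewidth at most $k$.

## 5 A Gap Problem for Forests

A *switch system* has $s$ vertices and a list of $m$ *switches* $(u;a,b)$, each consisting of three distinct vertices. A graph *satisfies* the switch if it contains the edge $ua$ or the edge $ub$, and *violates* it otherwise.

We use two published results.

- **Gap satisfiability** (Feige 1998, Proposition 2.1.2). Consider CNF formulae in which every clause has three distinct variables and every variable occurs in exactly five clauses. For some $0<\varepsilon<1$, it is NP-hard to distinguish satisfiable formulae from those in which every assignment falsifies at least an $\varepsilon$ fraction of the clauses.
- **Expanders** (Alon 2021). For every $\lambda>0$ there is a $d$ such that, for all sufficiently large $M$, one can construct in polynomial time a $d$-regular graph on $M$ vertices whose normalized adjacency matrix $A$ satisfies $\|Af\|_2\le\lambda\|f\|_2$ for all $f$ orthogonal to the constants.

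**Lemma 6** *There is a constant $0<\beta\le1/8$ such that, for every constant $s_0$, it is NP-hard to distinguish the following cases for switch systems with $s\ge s_0$ and $s/4\le m\le2s$.*

1. *Some forest satisfies all switches.*
2. *Every graph of treewidth at most $\beta s-1$ violates at least $\beta m$ switches.*

**Proof** Choose an integer $r$ and a number $\lambda>0$ with $1/r\le\varepsilon/12$ and $\lambda^2\le\varepsilon/12$. Let $d$ be the corresponding degree, and put $K=d^{11}$ and $\beta=\varepsilon/(80Kr)$.

*Construction.* Take a formula as above with $M$ variables. Disjoint copies make $M$ as large as required. Color the variables by $\chi$ with 11 colors, so that variables sharing a clause have different colors. Place an expander on the variables, and number the neighbors of each variable from $1$ to $d$.

Create one *hub* for each vertex of the expander. Take $K$ copies of the formula, indexed by $\mathbf t\in\{1,\dots,d\}^{11}$. In copy $\mathbf t$, assign to the variable $x$ the hub $h_{\mathbf t}(x)$ of its neighbor with number $t_{\chi(x)}$. Create a further vertex for every occurrence of a literal in every copy. Each copy $\mathbf t$ has the following switches:

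- $(h_{\mathbf t}(x);p,q)$, for every variable $x$, positive occurrence $p$ of $x$, and negative occurrence $q$ of $x$;
- $(o_1;o_2,o_3)$, for every clause, where $o_1,o_2,o_3$ are its occurrences.

There are $s=M+5KM$ vertices and $m_0=5KM/3$ clause copies. Each variable contributes at most six switches per copy. Hence $s/4\le m_0\le m\le m_0+6KM\le2s$.

*Satisfiable formulae.* Fix a satisfying assignment, and join every occurrence of a false literal to the hub of its variable. This gives disjoint stars and satisfies the switches of the first kind. In each clause copy, add an edge $o_1o_j$ of which at least one end is a true literal. That end has no other edge, so the graph remains a forest.

*Far from satisfiable formulae.* Let $G$ have treewidth at most $\beta s-1$ and violate $f$ switches. By Lemma 2, there is a set $S$ with $|S|\le r\beta s$ such that each component $C$ of $G-S$ contains $b_C\le M/r$ hubs.

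In copy $\mathbf t$, declare $x$ true if $h_{\mathbf t}(x)$ is adjacent to all negative occurrences of $x$, and false otherwise. If all switches of $x$ in this copy are satisfied, then every false occurrence of $x$ is adjacent to $h_{\mathbf t}(x)$.

These assignments falsify at least $\varepsilon m_0$ clause copies. Each falsified copy has one of the following properties:

(a) its own switch, or a switch of one of its variables in that copy, is violated;

(b) one of its three occurrences or three hubs belongs to $S$;

(c) the hubs of two of its variables lie in the same component of $G-S$.

Indeed, if (a) fails, then $G$ contains a walk from the first hub through $o_1$ and some $o_j$ to the $j$-th hub. If (b) also fails, this walk avoids $S$.

At most $5f$ clause copies have property (a). Each hub equals $h_{\mathbf t}(x)$ for exactly $K$ pairs $(\mathbf t,x)$, so at most $5K|S|$ have property (b).

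For (c), let $1_C$ be the indicator vector of the hubs in $C$. Put $p_C=A1_C$ and $q(x)=\sum_Cp_C(x)^2$. For uniformly random $\mathbf t$, the hubs of two variables $x,x'$ of a clause are independent, because their colors differ. They lie in a common component with probability

$$\sum_Cp_C(x)p_C(x')\le\frac{q(x)+q(x')}2.$$

Summing over the three pairs in each clause, the number of clause copies with property (c) is at most

$$5K\sum_xq(x)=5K\sum_C\|A1_C\|_2^2\le5K\sum_C\Big(\frac{b_C^2}M+\lambda^2b_C\Big)\le5KM\Big(\frac1r+\lambda^2\Big)\le\frac{\varepsilon m_0}2.$$

It follows that

$$5f\ge\frac{\varepsilon m_0}2-5K|S|\ge\frac{\varepsilon s}8-\frac{\varepsilon s}{16}.$$

Thus $f\ge\varepsilon s/80\ge\varepsilon m/160\ge\beta m$. ∎

## 6 Lower Bounds

**From tests to tables.** A *test* is a constraint $(\{y,z\},D)$ with $y\ne z$. Let $\mathcal T$ be a nonempty list of tests, with repetitions allowed. For the $i$-th test and $a,b\in\{0,1\}$, let $\mathbf e_i^{ab}$ be the event with value $\mu$ on $D$, value $(i,a)$ on $y$, value $(i,b)$ on $z$, and value $(i,0)$ elsewhere. Let $P_{\mathcal T}$ be uniform on all events $\mathbf e_i^{00}$ and $\mathbf e_i^{11}$.

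**Lemma 7** *Every connected graph that meets all tests is a map of $P_{\mathcal T}$. If a graph fails to meet a fraction $\gamma$ of the tests, then every model $Q$ of which it is a map has total variation distance at least $\gamma/4$ from $P_{\mathcal T}$.*

**Proof** Let a connected graph meet all tests and separate $I(Y,Z\mid X)$, with $Y$ and $Z$ nonempty. Then $X\ne\emptyset$. A certain event of $X$ of positive probability therefore identifies one test $(\{y,z\},D)$, and $X\cap D=\emptyset$. If $X$ contains $y$ or $z$, the conditional distribution is a point mass. Otherwise a path from $y$ to $z$ avoids $X$. Both then lie on the same side, and the other side is conditionally constant.

Now let a map of $Q$ fail the $i$-th test. It separates a statement with condition $V-D-\{y,z\}$ that has $y$ and $z$ on opposite sides. Hence

$$Q(\mathbf e_i^{00})Q(\mathbf e_i^{11})=Q(\mathbf e_i^{01})Q(\mathbf e_i^{10}),$$

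where events outside the domain of $Q$ have probability zero. The smaller factor on the left is at most the larger factor on the right. So these four events contribute at least $1/(2|\mathcal T|)$ to $\|P_{\mathcal T}-Q\|_1$. Different tests have disjoint sets of events, which gives $\|P_{\mathcal T}-Q\|_1\ge\gamma/2$. ∎

**Theorem 8** *There are absolute constants $c,\delta>0$ such that, for every fixed $k\ge1$, it is NP-hard to distinguish the following cases for a table $P$ over $n$ variables.*

1. *$P$ has width at most $k$.*
2. *Every probability model of width at most $c\sqrt{kn}$ has total variation distance at least $\delta$ from $P$.*

*This holds for tables that are uniform on polynomially many events, each with exactly two markers. The domains have size polynomial in $n$.*

**Proof** Put $c=\beta/12$, $\delta=\beta/32$ and $\ell=\lfloor(k+1)/2\rfloor$. Take a switch system from Lemma 6, with $s$ so large that $\beta s\ge4$ and $\ell s\exp(-\beta^2s/2)\le1/2$. Put $L=\ell s$.

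*Construction.* The variables are $\ell$ *twins* for each vertex and $L$ *clients* for each switch. Thus $n=L(m+1)$. Since $\ell\le k\le2\ell$ and $s/4\le m+1\le3s$,

$$L/2\le\sqrt{kn}\le3L.$$

A *lift* of a switch $(u;a,b)$ is a triple $(u';a',b')$ of twins of its three vertices. For every switch, every lift of it, and every ordered pair $(w,w')$ of distinct clients of it, list the two tests

$$(\{w,w'\},\{a',b'\})\qquad\text{and}\qquad(\{w,u'\},\{a',b'\}).$$

Let $P=P_{\mathcal T}$ for this list $\mathcal T$. Only twins carry markers, so $|U|\le L$.

*Case 1.* Let a forest satisfy all switches. For each switch $(u;a,b)$, attach its clients as leaves to one of $a,b$ that is adjacent to $u$. Add edges to obtain a tree. Replace each vertex of the switch system by a clique on its twins, and each tree edge by all edges between the corresponding sets. The resulting graph is connected and has treewidth at most $2\ell-1\le k$.

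If the clients were attached to $a$, then the paths $w,a',w'$ and $w,a',u'$ meet the tests of the switch. The case of $b$ is symmetric. By Lemma 7, the graph is a map.

*Case 2.* Let $Q$ have width at most $\beta L/4$, a bound that is at least $c\sqrt{kn}$. Then $Q$ has a chordal map $H$ whose cliques have size at most $\omega=\beta L/2$. Call a lift $(u';a',b')$ *violated* if $H$ contains neither $u'a'$ nor $u'b'$.

We first show that many lifts are violated. Choose one twin of each vertex, uniformly and independently. The subgraph of $H$ on all twins is chordal, so it has at most $\ell s$ maximal cliques. The number of chosen twins in any one of them is a sum of $s$ independent indicators, with mean at most $\omega/\ell=\beta s/2$. By Hoeffding's inequality, it exceeds $\beta s$ with probability at most $\exp(-\beta^2s/2)$.

With probability at least $1/2$, the chosen twins therefore induce a chordal graph of treewidth at most $\beta s-1$. By Lemma 6, that graph violates at least $\beta m$ switches. The random choice selects a uniform lift of each switch. Hence at least a fraction $\beta/2$ of all lifts is violated.

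Next, fix a violated lift, and suppose $H$ meets both tests for the pair $(w,w')$. The second test forces the edge $wu'$. The first forces $w$ to be adjacent to $w'$, $a'$ or $b'$. So either $ww'$ is an edge, or $w$ is a common neighbor of $u'$ and one of $a',b'$.

The $L$ clients span at most $\omega L$ edges of the chordal graph $H$, which accounts for at most $2\omega L$ ordered pairs. The common neighbors of two nonadjacent vertices form a clique, since $H$ has no chordless four-cycle. Thus at most $2\omega$ clients are such common neighbors, which accounts for at most $2\omega L$ further pairs. Altogether, at most

$$4\omega L=2\beta L^2\le L(L-1)/2$$

pairs have both tests met. So $H$ fails at least a quarter of the $2L(L-1)$ tests of this lift.

Consequently, $H$ fails at least a fraction $\beta/8$ of all tests. By Lemma 7, the distance between $Q$ and $P$ is at least $\beta/32=\delta$. ∎

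**Sets of statements.** The bound transfers to the setting of Link's implication problem.

**Corollary 9** *Fix $k\ge1$. For a set $\Sigma$ of SCI statements under uncertainty, it is NP-hard to distinguish width at most $k$ from width greater than $c\sqrt{kn}$. This holds even if every condition in $\Sigma$ has at most $k$ variables.*

**Proof** Take the table $P$ of Theorem 8. Let $\Sigma$ contain $I(W,V-XW\mid X)$ for every $X$ with $|X|\le k$ and every block $W$ of the basis of $P$ at $X$. Lemma 4 computes $\Sigma$ in polynomial time.

Since $P$ satisfies $\Sigma$, every map of $\Sigma$ is a map of $P$. This settles Case 2. In Case 1, take a junction tree of width at most $k$ whose graph is a map of $P$, and merge adjacent equal bags. Its edge statements hold in $P$ and have conditions of size at most $k$. By (B1) they follow from $\Sigma$, and Lemma 1 applies. ∎

A proposed junction tree can be checked by Lemmas 1 and 4. Hence deciding width at most $k$ is NP-complete. Moreover, unless P = NP, no polynomial-time algorithm attains width $c\sqrt{kn}$ on all inputs of width at most $k$. By Theorem 8 of Link (2013), both this bound and the square-root upper bound apply to join trees whose edge dependencies are implied by a given set of Lien's multivalued dependencies.

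**Few incomplete variables.** The term $|U|$ in Theorem 5 is also necessary, up to a constant factor.

**Corollary 10** *Fix $k\ge1$ and a rational $0<\alpha\le1/2$. Consider tables or specifications with $|U|\le n^\alpha$. If the width is at most $k$, then width $n^\alpha+O(\log n)$ is attainable in polynomial time. It is NP-hard to distinguish width at most $k$ from width greater than $cn^\alpha$.*

**Proof** The upper bound is Theorem 5. The construction of Theorem 8 uses at most $3L^2$ variables. Add variables that occur in no test until $n=\lceil(2L)^{1/\alpha}\rceil$. Then $|U|\le L\le n^\alpha\le3L$, so $cn^\alpha\le\beta L/4$. In Case 1, attach the new variables as leaves. Case 2 is unchanged. For specifications, apply the proof of Corollary 9 with the set $U$ of the table. ∎

## 7 One Marker per Event

We finally show that, for $k=1$, the two markers in Theorem 8 cannot be reduced to one unless P = NP.

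A family of nonempty subsets of a ground set is *arboreal* if some tree on the ground set makes every member connected. This holds exactly when the intersection graph of the family is chordal and every pairwise intersecting subfamily has a common element (Flament 1978; Slater 1978). In particular, the property depends only on which subfamilies have a common element. It is equivalent to acyclicity of the dual hypergraph, which can be tested in polynomial time (Tarjan and Yannakakis 1984).

**Theorem 11** *Given a table of width at most one with at most one marker per event, one can compute in polynomial time a junction tree whose graph is a map and whose bags have size at most $3(1+\log_2n)$.*

**Proof** Compute the list $\mathcal C$ of Lemma 3. Every constraint has $|N|\le1$. For the analysis, fix a tree $T$ on $V$ that meets all constraints, and let $\Gamma(v)$ be the set of neighbors of $v$ in $T$.

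For a constraint $(B,\{v\})$, call $B$ *bridged by $v$* if $T[B]$ is disconnected. Then $T[B\cup\{v\}]$ is connected. So in each component of $T-v$ that $B$ intersects, the intersection is connected and contains the neighbor of $v$. It follows that sets bridged by $v$ have a common element exactly when their traces on $\Gamma(v)$ do. This gives:

$(\dagger)$ *If a family of sets bridged by $v$ is arboreal, there is a tree $T_v$ on $\Gamma(v)$ such that all its members are connected in the tree $(T-v)\cup T_v$.*

Indeed, the traces form an arboreal family, and any tree $T_v$ that makes them connected will do.

*The algorithm.* Suppose that for some $v$ the family $\{B\mid(B,\{v\})\in\mathcal C\}$ is not arboreal. Find an inclusion-minimal non-arboreal subfamily $\mathcal F$ by deleting members greedily. For each $B\in\mathcal F$, replace $(B,\{v\})$ by $(B\cup\{v\},\emptyset)$. Repeat as long as possible. Each round reduces the number of constraints with $N\ne\emptyset$. At the end, replace every remaining $N$ by $\emptyset$, and call the resulting list $\mathcal C^*$.

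A graph that meets $\mathcal C^*$ meets the original constraints. Hence every map of $\mathcal I(\mathcal C^*)$ is a map of the table.

*The rounds preserve $T$.* Every member of $\mathcal F$ is bridged by $v$. Otherwise the bridged members would form a proper, and therefore arboreal, subfamily. The tree from $(\dagger)$ would make them connected. The other members are already connected in $T-v$, so $\mathcal F$ would be arboreal. Thus $T$ meets all constraints after every round.

*The last step needs only treewidth two.* When the rounds end, the remaining sets bridged by $v$ form an arboreal family, possibly empty. Choose $T_v$ by $(\dagger)$ for every $v$, and put $G=T\cup\bigcup_vT_v$. Then $G$ meets $\mathcal C^*$.

For each $v$, take a junction tree of width at most one for $T_v$, and add $v$ to all its bags. For each edge $vw$ of $T$, the trees for $v$ and for $w$ each have a bag containing both $v$ and $w$. Join these two bags. A variable $v$ occurs throughout its own tree, and otherwise only in subtrees attached to it in this way. The result is a junction tree of width at most two whose graph contains $G$.

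Every block of $\mathcal I(\mathcal C^*)$ is a component of a hypergraph whose hyperedges are connected in $G$, and so is itself connected in $G$. The second procedure of Theorem 5 therefore applies to $\mathcal I(\mathcal C^*)$ with $U=\emptyset$ and $k=2$. ∎

## 8 Conclusion and Future Work

Under Link's semantics, a junction tree remains easy to verify, but a thin one becomes hard to find even approximately. When a junction tree of fixed width $k$ exists, the best width attainable in polynomial time is $\Theta(\sqrt{kn})$, unless P = NP. Under certainty, contraction keeps blocks connected and permits width $O(k\log n)$. For tables of width one, the change from logarithmic to square-root width occurs between one and two markers per event.

The constants $c$ and $\delta$ are very small, and we have not optimized them. The hard tables use domains that grow with $n$, and our proof does not settle the case of tables over a fixed domain. This restriction does not affect Corollary 9, since Link's counterexamples to implication need only the values $0$, $1$ and $\mu$. It also remains to determine whether Theorem 11 extends to tables of any fixed width.
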